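# Inverse Reinforcement Learning beyond the Kernel Regime: Global Optimality from the Order of Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing global guarantees for inverse reinforcement learning (IRL) with neural rewards either linearize the network at its initialization or leave its training to an oracle. We study the case in which the first layer must be learned. In state dimension $d$, and for any fixed accuracy $\epsilon$, we give an algorithm that uses $O(d)$ demonstrations and $O(d^3)$ operations. It returns a ReLU reward whose width does not depend on $d$. The likelihood of this reward is within $\epsilon$ of the global maximum over a class containing norm-bounded two-layer networks of every width and deep networks with a narrow first layer.

The guarantee holds for known noisy nonlinear systems with an arbitrary smooth Lipschitz drift, provided the sampling step is below a dimension-free threshold and the expert does not chatter. When the uncontrolled dynamics are reversible and mixing, it holds at every step size and for every stationary expert. The hidden constants are large.

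The algorithm exploits the order of the expert's decisions. In contrast, methods that only query the expert's occupancy measure have complexity $d^{\epsilon^{-\Omega(1)}}$ on the same problems.

## 1 Introduction

Inverse reinforcement learning looks for a reward under which observed behavior is optimal. In the maximum entropy model (Ziebart et al., 2008) the expert follows a soft-optimal policy, and the reward can be fitted by maximum likelihood (ML-IRL; Zeng et al., 2022). The population likelihood is concave for linear rewards. For the neural rewards used in practice it is not.

Zhang et al. (2025) asked whether neural ML-IRL can nevertheless be solved globally, and whether the solution recovers the true reward. They analyze a very wide two-layer network through its linearization at random initialization, and they leave the finite-width case open. A linearized network keeps its random features. It cannot discover the few directions of a high-dimensional state on which the expert's reward depends, although this is a main reason for using a network.

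### 1.1 Challenges

The population objectives of ML-IRL, GAIL (Ho and Ermon, 2016), IQ-Learn (Garg et al., 2021) and behavior cloning all depend on the expert through its occupancy measure alone. This measure determines the expert's policy, so no information is lost. Finding hidden directions from it may still be computationally hard.

Control adds two difficulties. The expert's actions feed back into the state distribution, which is therefore unknown and not Gaussian. Also, under nonlinear dynamics a reward that depends on one direction can induce a policy that depends on all of them.

We ask three questions.

*(i) Can neural ML-IRL be solved to global optimality, with learned features, in time that is a fixed polynomial in the dimension?*

*(ii) How many neurons and demonstrations does this take?*

*(iii) Can occupancy matching achieve it?*

### 1.2 Contributions

- We answer (i) positively for nonlinear systems that need not be stable, mixing or reversible, when the sampling step is small (Theorem 1). The learned reward is indexed by time. The one condition on the expert is automatic for soft-optimal experts under mild regularity (Proposition 1).
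- For reversible, mixing passive dynamics we remove the conditions on the step and on the expert, and the learned reward is stationary (Theorem 2). If one action has known reward, the true reward is recovered (Corollary 1).
- In both cases the width is independent of $d$, and the number of demonstrations is $O(d)$, which is optimal.
- We answer (iii) negatively. Occupancy queries and linearized networks need $d^{\Omega(n)}$ resources for a true reward of width $2n$ (Theorem 3). If sparse noisy parities are hard, no algorithm given independent transitions can match our bounds (Theorem 4).

## 2 Related Work

### 2.1 Guarantees for IRL with Function Approximation

Zhang et al. (2020) and Zhang et al. (2025) treat neural imitation learning and neural IRL in the linearized regime. Gaur et al. (2026) bound the gradient norm in bilevel reinforcement learning with neural actors. Schlaginhaufen and Kamgarpour (2026) prove fast statistical rates for IRL, and van der Laan et al. (2025) reduce reward recovery to classification and regression oracles. To our knowledge, no earlier work finds a globally optimal reward with a learned first layer in fixed polynomial time.

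### 2.2 Learning from Queries and from Correlated Data

Bshouty et al. (2005) showed that a random walk can replace membership queries. Later work develops this idea for juntas (Arpe and Mossel, 2008; Cornacchia et al., 2026) and Markov random fields (Gaitonde et al., 2024).

The closest algorithm to ours is that of Diakonikolas et al. (2023). They learn multi-index models agnostically under the Gaussian distribution, by applying principal component analysis (PCA) to gradients obtained from queries. We take the use of gradient PCA from them. Here, however, the expert cannot be queried, the states are not Gaussian, and the labels are actions that change later states.

### 2.3 Neural Network Analysis

Training a two-layer network one neuron at a time by conditional gradient is studied by Bach (2017). The hard step is to find the best neuron. Our search for it is in the spirit of Goldreich and Levin (1989), and our planner is the sparse sampling method of Kearns et al. (2002). The lower bounds adapt known constructions: the hard networks of Diakonikolas et al. (2020), the fixed-feature argument of Yehudai and Shamir (2019), and the parity embedding of Klivans and Kothari (2014).

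## 3 Preliminaries

Consider a Markov decision process with states in $\mathbb R^d$, a finite action set $\mathcal A$, transition kernel $\mathcal P$, initial law $\mu_0$ and discount $\gamma\in(0,1)$. Write $\mathcal P_af(s)=\mathbb E[f(s')\mid s,a]$. A Markov policy $\pi$ has trajectory law $\mathbb P^\pi$ and occupancy measure $\mu^\pi$, defined by
$$\langle\mu^\pi,f\rangle=(1-\gamma)\,\mathbb E^\pi\sum_{t\ge0}\gamma^tf(s_t,a_t).$$
Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_2$ is an $L^2$ norm.

### 3.1 Entropy-Regularized Reinforcement Learning

A bounded reward $r$ has soft values and soft-optimal policy
$$Q_r(\cdot,a)=r(\cdot,a)+\gamma\mathcal P_aV_r,\qquad V_r=\log\sum_ae^{Q_r(\cdot,a)},\qquad \pi_r=e^{Q_r-V_r}.\tag{1}$$
A *time-indexed* reward $(r_t)_{t\ge0}$ is a reward on the augmented state $(t,s)$, and the same definitions apply.

### 3.2 Problem Formulation: ML-IRL

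The learner knows the dynamics and receives independent trajectories of a stationary Markov policy $\pi^E$. We abbreviate $\pi^E$ to $E$ in superscripts. The objective is the population log-likelihood per decision,
$$\mathcal L(r)=\langle\mu^E,\log\pi_r\rangle.\tag{2}$$
The expert need not be soft-optimal. If $\pi^E=\pi_{r^*}$, then $\mathcal L(r^*)-\mathcal L(r)=\mathbb E_{\mu^E}\mathrm{KL}(\pi^E\|\pi_r)$. Telescoping (1) gives, for every $\pi$,
$$\langle\mu^\pi,\log\pi_r\rangle=\langle\mu^\pi,r\rangle-(1-\gamma)\,\mathbb E_{\mu_0}V_r.\tag{3}$$

### 3.3 Passive Dynamics

Our environments have the form $\mathcal P(ds'\mid s,a)=\ell(s,a,s')\,P(s,ds')$, where $P$ is an uncontrolled, or *passive*, kernel. Under the passive law $\mathbb P_0$, the states start from $\mu_0$ and follow $P$. Actions are drawn from the policy under discussion but have no effect. On histories up to time $t$,
$$\frac{d\mathbb P^\pi}{d\mathbb P_0}=\Lambda_t:=\prod_{u<t}\ell(s_u,a_u,s_{u+1}).$$

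## 4 Proposed Algorithm

### 4.1 Neural Network Parameterization

**Definition 1.** The class $\mathcal R_{k,B}$ consists of the convex combinations of rewards $g(Ws,a)$, where $W\in\mathbb R^{k\times d}$ has rows of norm at most one, $|g|\le B$, and each $g(\cdot,a)$ is $B$-Lipschitz.

With $k=1$, this contains the two-layer networks $\frac1m\sum_{j\le m}\pm\sigma(\theta_j\cdot s+c_{j,a})$ of every width, for $\|\theta_j\|\le1$ and a bounded Lipschitz activation such as $\sigma(x)=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$. It also contains Lipschitz networks of any depth with $k$ first-layer units and clipped output. Our states have noise of order one in every direction, so pre-activations are of order one.

The algorithm builds its reward from *atoms*
$$\phi(s,a')=R\,\mathbf 1\{a'=a\}\cos(w\cdot s+\tau),\tag{4}$$
and converts them to ReLU units at the end. In the time-indexed version, an atom has its own $(a,w,\tau)$ for each $t<H$ and vanishes for $t\ge H$. The constants $R,H,\delta,m$ are fixed in Appendix E.

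### 4.2 Searching for the Best Neuron

Let $e_w(s)=e^{\mathrm i\,w\cdot s}$, and define
$$\varphi^\pi_{t,a}(w)=\mathbb E^\pi\big[\mathbf 1\{a_t=a\}\,e_w(s_t)\big],\qquad\varphi^0_t(v)=\mathbb E_0\,e_v(s_t).$$
The central routine, $\mathrm{Subspace}(\pi,t,a,w)$, is built in Appendices C and D. It returns a subspace $\mathcal V$ of dimension at most $C_0$, with $C_0$ independent of $d$, such that
$$\big|\varphi^\pi_{t,a}(w+v)-\varphi^\pi_{t,a}(w)\,\varphi^0_t(v)\big|\le\delta+C_0\|\Pi_{\mathcal V}v\|\qquad\text{for all }\|v\|\le R.\tag{5}$$
Here $\Pi_{\mathcal V}$ is the orthogonal projection.

Let $\pi$ be the learner's current policy. The best atom maximizes $|D(w)|$, where $D$ is defined as follows.

- In the time-indexed version, $D=\varphi^E_{t,a}-\varphi^\pi_{t,a}$, separately for each $t$.
- In the stationary version, $D=(1-\gamma)\sum_{t<H}\gamma^t(\varphi^E_{t,a}-\varphi^\pi_{t,a})$. This version is used when $\varphi_t^0$ does not depend on $t$.

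Let $\mathcal V(w)$ be the sum of the subspaces for the terms of $D$, and put $C_1=2HC_0$. Then $\dim\mathcal V(w)\le C_1$. Since $|\varphi^0_t|\le1$, (5) gives
$$|D(w+v)|\le|D(w)|+2\delta+C_1\|\Pi_{\mathcal V(w)}v\|\qquad\text{for all }\|v\|\le R.\tag{6}$$
So if some neuron is substantially better than $w$, the direction towards it overlaps a known low-dimensional subspace.

**Algorithm 1 (Neuron search).**

1. Start with the list $\{0\}$ and the step $\alpha=\delta C_1^{-3/2}$.
2. Repeat $\lceil R^2/\alpha^2\rceil$ times: for each listed $w$ and each $e$ in an orthonormal basis of $\mathcal V(w)$, add those of $w\pm\alpha e$ that have norm at most $2R$.
3. Estimate $D$ on the list to accuracy $\delta$ by sample means. Return the $w$ with the largest $|\widehat D(w)|$, together with $\tau=-\arg\widehat D(w)$.

### 4.3 Greedy ML-IRL

**Algorithm 2.** Set $r_0=0$. For $j=0,\dots,m-1$:

1. *Policy step.* Let $\pi$ be the sparse-sampling approximation of $\pi_{r_j}$ (Lemma 4).
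2. *Neuron step.* Run Algorithm 1 for each action and keep the best result, separately for each $t<H$ in the time-indexed version. This defines an atom $\phi_j$.
3. *Reward step.* Set $r_{j+1}=r_j+(\phi_j-r_j)/(j+1)$.

Return $\widehat r$, obtained from $r_m$ by replacing each cosine with a piecewise linear interpolant. Every estimate uses fresh samples.

## 5 Theoretical Analysis

### 5.1 Definitions

Let $B,\beta\ge1$ and $\epsilon\in(0,1)$. The letter $C$ denotes constants that depend on $k,B,\beta,|\mathcal A|,\epsilon,\gamma$ and the sampling step $h$, and never on $d$. Running time counts arithmetic operations, random draws and calls to the known model.

**Definition 2.** A function $f$ of the state is *$\beta$-steady* if
$$\mathbb E_0\|f(s_{t+j})-f(s_t)\|\le\beta e^{\beta th}(jh)^{1/\beta}\qquad\text{for all }t\text{ and all }j\le1/h.$$
A policy is steady if its vector of action probabilities is.

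Steadiness rules out chattering. It permits discontinuous policies, and the sampled actions may change at every step. For bounded $f$, replacing $\mathbb P_0$ by the expert's law only changes $\beta$ (Lemma 1).

### 5.2 Assumptions

We use one of two alternative assumptions.

**Assumption 1 (Smooth dynamics).** We have $h\in(0,1]$, $\gamma=e^{-h}$, $\mu_0=N(m_0,\Sigma_0^2)$ with $\|\Sigma_0\|\le\beta$, and
$$\mathcal P(\cdot\mid s,a)=N\big(s+hF(s)+h\,b(s,a),\ hI\big).$$
The drift $F$ is $C^1$ with $\|\nabla F\|\le\beta$. The force $b$ is measurable with $\|b\|\le\beta$. The passive kernel has $b=0$. The learner knows $\mu_0$ and can evaluate $F$, $\nabla F$ and $b$.

**Assumption 2 (Reversible passive dynamics).** The passive kernel is the time-$h$ kernel of $dX=-\nabla U(X)\,dt+\sqrt2\,d\mathsf B$, for any $h>0$. The potential is smooth with $\|\nabla^2U\|\le\beta$. The initial law is $\nu\propto e^{-U}$, and $\mathrm{Var}_\nu f\le\beta\,\mathbb E_\nu\|\nabla f\|^2$ for all smooth $f$. For all $s,a$,
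$$\int(\ell^4+\ell^{-4})(s,a,s')\,P(s,ds')\le\beta.$$
The learner can simulate the environment and evaluate $\ell$ and the score $\zeta(s,s')=\nabla_s\log P(s,s')$.

By Girsanov's theorem, the moment condition holds when actions add any bounded force to the diffusion. The functions $\ell$ and $\zeta$ are explicit for Gaussian autoregressions whose mean is shifted by the action. For general $U$, access to them is part of the assumption.

### 5.3 Theorems

**Theorem 1.** There is $h_0>0$, depending only on $k,B,\beta,|\mathcal A|,\epsilon$, with the following property. Suppose Assumption 1 holds with $h\le h_0$, and $\pi^E$ is $\beta$-steady. Then the time-indexed Algorithm 2 uses $Cd$ demonstrations of length $C$ and $Cd^3$ operations. Its output consists of at most $C$ two-layer ReLU networks of width at most $C$, and with probability at least $0.9$,
$$\mathcal L(\widehat r)\ \ge\ \sup_{r\in\mathcal R_{k,B}}\mathcal L(r)-\epsilon.\tag{7}$$

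**Proposition 1.** Under Assumption 1, let $|r|\le B$, and let every $r(\cdot,a)$ and $b(\cdot,a)$ be $\beta$-steady. Then $\pi_r$ is $\beta'$-steady, with $\beta'$ independent of $d$ and $h$. Moreover, if $\|\mathbb E_0F(s_t)\|\le\beta e^{\beta th}$ for all $t$, then every reward in $\mathcal R_{k,B}$ is steady, with a constant independent of $d$ and $h$.

For example, suppose the force depends only on the action and the mean state moves at bounded speed. Then Theorem 1 covers every expert that is soft-optimal for a reward in the class, whatever the nonlinear drift.

**Theorem 2.** Suppose Assumption 2 holds, and let $\pi^E$ be any stationary Markov policy. Then the stationary Algorithm 2 uses $Cd$ demonstrations of length $C$ and $Cd^3$ operations. It returns one two-layer ReLU network of width at most $C$, and (7) holds with probability at least $0.9$.

**Corollary 1.** In Theorem 2, let $\pi^E=\pi_{r^*}$ with $r^*\in\mathcal R_{k,B}$ and $r^*(\cdot,a_0)=0$. Put $L=2(B+\log|\mathcal A|)/(1-\gamma)$ and
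$$\lambda=\max(\log\pi_{\widehat r},-L),\qquad \widetilde V=-\sum_{t\ge0}\gamma^t\mathcal P_{a_0}^t\lambda(\cdot,a_0),\qquad\widetilde r(\cdot,a)=\lambda(\cdot,a)+\widetilde V-\gamma\mathcal P_a\widetilde V.$$
On the event (7), $\mathbb E_\nu|\widetilde r(s,a)-r^*(s,a)|\le C'\epsilon^c$ for every $a$, where $C',c>0$ depend on neither $d$ nor $\epsilon$.

The formula for $\widetilde r$ is the inversion of Hotz and Miller (1993). Both theorems rest on the following statement.

**Proposition 2.** Under the hypotheses of Theorem 1 or Theorem 2, $\mathrm{Subspace}(\pi,t,a,w)$ can be implemented for $t<H$, both for the expert and for the learner's policy. It satisfies (5) with any fixed probability below one, using $Cd$ trajectories and $Cd^3$ operations.

**Proof sketch.** The left side of (5) is a covariance under $\mathbb P_0$. We bound it by $\delta/2+\sqrt{v^\top Mv}$, where $M$ has few large eigenvalues. The matrix $M$ is quadratic in the expert's policy, so we estimate it from products of different decisions in one trajectory.

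- Under Assumption 1, we correlate the noise in a short window with the change in action frequencies across it. This estimates the gradient of a smoothed expert policy at the visited state. We handle feedback by approximating the expert with a mixture of open-loop policies, which the learner can simulate.
- Under Assumption 2, we reweight the second half of a trajectory and read it backwards. It becomes a second, conditionally independent history leading to the midpoint.

For the lower bounds, take $\mathcal A=\{0,1\}$, any $h\in(0,1]$, and
$$s_0\sim N(0,I),\qquad s_{t+1}\sim N(\sqrt{1-h}\,s_t,\ hI).\tag{8}$$
This environment satisfies Assumption 1. For $h<1$ it is a sampled Ornstein–Uhlenbeck process, so it also satisfies Assumption 2. Planning in it is trivial.

An *occupancy query* of tolerance $\tau\le1$ specifies $\psi(t,s,a,s')\in[-1,1]$ and receives $(1-\gamma)\mathbb E^E\sum_t\gamma^t\psi(t,s_t,a_t,s_{t+1})$ up to an adversarial error $\tau$.

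**Theorem 3.** Let $n\ge6$ with $n\equiv2\pmod4$, and let $\epsilon_n=cn^{-10}$ for a small absolute $c>0$. There is a family of ReLU rewards of width $2n$ in $\mathcal R_{1,1}$ with the following property in environment (8). Suppose that, for every $r^*$ in the family and $\pi^E=\pi_{r^*}$, a learner achieves $\mathcal L(\widehat r)\ge\mathcal L(r^*)-\epsilon_n$ with probability at least $1/2$.

(a) If it sees the expert only through $N\ge1$ occupancy queries of tolerance $\tau$, then $N/\tau^2\ge c_nd^{n/4}$.

(b) If every $\widehat r_t(\cdot,1)-\widehat r_t(\cdot,0)$ has $L^2(\mu_0)$ norm at most $M$ and lies in an $N$-dimensional space chosen before seeing the expert, then $NM^2\ge c_nd^{n/4}$.

Moreover, for a small absolute $\epsilon$, any learner that guarantees (7) in this environment must observe $\Omega(d)$ decisions.

Part (a) covers methods driven by bounded, approximate population gradients of an occupancy objective, for any architecture. It does not cover exact single-trajectory stochastic gradients. Part (b) covers linearized networks, however they are trained.

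The *$n$-sparse noisy parity problem* asks to distinguish two laws of $(x,y)$, with $x$ uniform on $\{\pm1\}^d$ and $y\in\{\pm1\}$. In one, $\mathbb E[y\mid x]=0$. In the other, $\mathbb E[y\mid x]=\frac12\prod_{i\in I}x_i$ for an unknown $I$ of size $n$. The best known algorithms take time $d^{\Omega(n)}$ (Valiant, 2015).

**Theorem 4.** Suppose an algorithm achieves (7) with probability $0.9$ in time $Cd^c$, for an absolute $c$, under either of these changes to Theorem 1:

(a) trajectories are replaced by independent transitions from the expert's occupancy measure;

(b) the restriction $h\le h_0$ is dropped.

Then, for every $n$, the $n$-sparse noisy parity problem can be solved in time $C_nd^{c+1}$.

## 6 Conclusions

At fixed accuracy, neural ML-IRL with learned features can be solved globally with dimension-free width, linearly many demonstrations and cubic time. The order of the expert's decisions makes this possible, and occupancy matching discards that order.

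These are results on computational complexity, and we do not propose Algorithm 2 as a practical method. Our constant $C$ is at least exponential in $1/\epsilon$, and $h_0$ is very small. We also assume known dynamics with noise in every direction. Better constants, unknown dynamics, and a stationary output in Theorem 1 remain open.

---

## A Auxiliary Lemmas

The letter $K$ denotes constants like $C$ that, under Assumption 1, are also independent of $h$. A random vector $y$ is *$C$-subgaussian* if $\mathbb P(|e\cdot y|>x)\le Ce^{-x^2/C}$ for all unit $e$ and all $x>0$. Covariances of complex variables are bilinear.

We use the Gaussian covariance identity (see Houdré et al., 1998). Let $\xi,\xi''$ be standard Gaussian vectors and $\rho$ uniform on $[0,1]$, all independent. Put $\xi'=\rho\xi+\sqrt{1-\rho^2}\,\xi''$. For $X,Y$ in the Gaussian Sobolev space $W^{1,2}$,
$$\mathrm{Cov}(X(\xi),Y(\xi))=\mathbb E[\nabla X(\xi)\cdot\nabla Y(\xi')].\tag{9}$$
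This implies the Gaussian Poincaré inequality $\mathrm{Var}\,X\le\mathbb E\|\nabla X\|^2$.

Under Assumption 1, write $s_0=m_0+\Sigma_0\xi_0$ and $\xi_{l+1}=(s_{l+1}-s_l-hF(s_l))/\sqrt h$. Under $\mathbb P_0$ these *innovations* are independent standard Gaussians. They can be computed from a trajectory, apart from the component of $\xi_0$ in $\ker\Sigma_0$, which plays no role. Along the passive recursion, let $J_{u,l}=\partial s_l/\partial s_u$ and $A_l(\xi)=\partial s_l/\partial\xi$. The nonzero blocks of $A_l$ are $J_{0,l}\Sigma_0$ and $\sqrt hJ_{u,l}$ for $1\le u\le l$. Hence
$$\|J_{u,l}\|\le e^{\beta(l-u)h},\qquad\|A_l\|^2\le e^{2\beta lh}(\beta^2+lh).$$

**Lemma 1 (Change of measure).** For $|p|\le4$, $\mathbb E_0\Lambda_t^p\le\gamma^{-Kt}$. Also $\mathrm{Var}_0(w\cdot s_t)\le K\gamma^{-Kt}\|w\|^2$. If $X\in[0,1]$ depends on the history up to time $t$, then
$$\mathbb E^\pi X\le\gamma^{-Kt}(\mathbb E_0X)^{1/2},\qquad\mathbb E_0X\le\gamma^{-Kt}(\mathbb E^\pi X)^{1/2}.\tag{10}$$

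**Lemma 2 (Concavity and smoothness).** For bounded $r,r'$,
$$-\frac{\|r'-r\|_\infty^2}{2(1-\gamma)^2}\le\mathcal L(r')-\mathcal L(r)-\langle\mu^E-\mu^{\pi_r},r'-r\rangle\le0.\tag{11}$$
In particular, $|\mathcal L(r')-\mathcal L(r)|\le2\sup_\pi\langle\mu^\pi,|r'-r|\rangle$.

**Lemma 3 (Approximation).** There are $R$ and $H_1$, with $R\le K$ and $\gamma^{-H_1}\le K$, such that the following holds when $H\ge H_1$. For each $r\in\mathcal R_{k,B}$, some convex combination $r'$ of atoms with frequencies $\|w\|\le R$ has $\mathcal L(r')\ge\mathcal L(r)-\epsilon/4$. The atoms are time-indexed under Assumption 1 and stationary under Assumption 2.

**Lemma 4 (Planning).** If $|r|\le R$, there is a Markov policy $\pi$ with $\|\mu^\pi-\mu^{\pi_r}\|_1\le\delta$ whose actions can be sampled with $C$ simulator calls and reward evaluations. It is stationary if $r$ is.

**Lemma 5 (PCA).** Fix $\lambda>0$. Let $M=\mathbb E\sum_{i\le C}\omega_iy_iy_i'^\top$ be positive semidefinite, where $\mathbb E\omega_i^2\le C$ and $y_i,y_i'\in\mathbb R^d$ are $C$-subgaussian. Suppose $M\preceq M'+\lambda I$ for some $M'\succeq0$ with $\mathrm{tr}\,M'\le C$. From $O(d)$ independent samples and in time $O(d^3)$, one can find, with any fixed probability below one, a subspace $\mathcal V$ with $\dim\mathcal V\le C/\lambda$ and
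$$\sqrt{v^\top Mv}\le2\sqrt\lambda\,\|v\|+\sqrt{C+2\lambda}\,\|\Pi_{\mathcal V}v\|\qquad\text{for all }v.$$

**Lemma 6 (Gradient formula).** Under Assumption 1, let $I$ be a set of $q$ times in $(u,l]$, where $(l-u)h\le4$. Put $\Xi_I=(q\sqrt h)^{-1}\sum_{j\in I}J_{u,j}^\top\xi_j$. For bounded measurable $f$,
$$\nabla P^{l-u}f(s_u)=\mathbb E_0[f(s_l)\,\Xi_I\mid s_u].\tag{12}$$
Given the history before $I$, the vector $\sqrt{qh}\,\Xi_I$ is centered and $K$-subgaussian. In particular, $\|\nabla P^qf\|\le K\|f\|_\infty/\sqrt{qh}$ for $1\le q\le4/h$.

## B Proof of Auxiliary Lemmas

### B.1 Proof of Lemma 1

Under Assumption 1, $\ell=\exp(\sqrt h\,b\cdot\xi-h\|b\|^2/2)$ has conditional $p$-th moment $e^{p(p-1)h\|b\|^2/2}$. Under Assumption 2 that moment is at most $\beta$. Iterating gives the first claim. The variance bound follows from the Gaussian Poincaré inequality and the bound on $A_t$, or from the Poincaré inequality for $\nu$. Cauchy–Schwarz gives (10), using $\mathbb E^\pi\Lambda_t^{-2}=\mathbb E_0\Lambda_t^{-1}$. ∎

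### B.2 Proof of Lemma 2

Apply (3) to $r$ and $r'$, under both $\pi^E$ and $\pi_r$. The middle expression in (11) then equals $-\mathbb E_{\mu^{\pi_r}}\mathrm{KL}(\pi_r\|\pi_{r'})$. By Hoeffding's lemma, this divergence is at most $\frac12\|Q_{r'}-Q_r\|_\infty^2$. By contraction, $\|Q_{r'}-Q_r\|_\infty\le\|r'-r\|_\infty/(1-\gamma)$. The last claim follows from the upper bound in (11), applied in both directions. ∎

### B.3 Proof of Lemma 3

By Lemma 2 it suffices to achieve $\sup_\pi\langle\mu^\pi,|r'-r|\rangle\le\epsilon/8$. This bound is preserved by convex combinations, so let $r=g(Ws,a)$.

Take the least $H_1$ with $2B\gamma^{H_1}\le\epsilon/24$. Consider the cube of half-side $L$ centered at $\mathbb E_0Ws_t$. By Chebyshev's inequality and Lemma 1, we can choose $L\le K$ so that $Ws_t$ lies in this cube with probability at least $1-\epsilon/(48B)$, for all policies and all $t<H_1$.

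Extend $g(\cdot,a)$ from the cube by reflection. The result is $4L$-periodic in each coordinate, $B$-Lipschitz and bounded by $B$. Its Fejér mean of some order $N\le K$ is bounded by $B$ and is uniformly within $\epsilon/24$ of it.

This mean is a sum of at most $(2N+1)^k$ cosines with coefficients at most $B$. As functions of $s$, they have frequencies of norm at most $\pi Nk/(2L)$. Let $R$ exceed this number and $|\mathcal A|B(2N+1)^k$.

Under Assumption 1, use these means for $t<H_1$ and zero afterwards. The convex hull of time-indexed atoms is the product of the hulls at each time, so it contains this reward. Under Assumption 2 the cubes coincide, and we use the same mean at all times. The late times, the complement of the cube and the Fejér error each contribute at most $\epsilon/24$. ∎

### B.4 Proof of Lemma 4

Let $\bar V=(R+\log|\mathcal A|)/(1-\gamma)$, and let $Q^{(n)}$ be the $n$-th soft value iterate from zero. Then $\|Q^{(n)}-Q_r\|_\infty\le\gamma^n\bar V$.

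Compute $\widehat Q^{(n)}$ by the same recursion, replacing each expectation with an average over $N$ fresh successors. The error $x_n=\sup_s\mathbb E\max_a|\widehat Q^{(n)}-Q^{(n)}|(s,a)$ satisfies
$$x_0=0,\qquad x_{n+1}\le|\mathcal A|\big(x_n+\bar V/\sqrt N\big).$$
Sample the action from the softmax of $\widehat Q^{(n)}(s,\cdot)$. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. Choosing $n$ and then $N$ large therefore gives $\sup_s\|\pi(\cdot|s)-\pi_r(\cdot|s)\|_1\le(1-\gamma)\delta$. Coupling the two trajectories until their first different action gives the claim. ∎

### B.5 Proof of Lemma 5

Clip each $\omega_i$ to $[-\Omega,\Omega]$. For unit $e,e'$, this changes $e^\top Me'$ by at most
$$\Omega^{-1/2}\sum_i\mathbb E\big[|\omega_i|^{3/2}|e\cdot y_i|\,|e'\cdot y_i'|\big],$$
which is $O(\Omega^{-1/2})$ by Hölder's inequality. Choose $\Omega$ so that this is at most $\lambda/2$.

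After clipping, each bilinear form is subexponential. Apply Bernstein's inequality with a union bound over two $1/4$-nets of the sphere, each of size $9^d$. With $O(d)$ samples, the symmetrized mean $\widehat M$ satisfies $\|\widehat M-M\|\le\lambda$.

Let $\mathcal V$ be spanned by the eigenvectors of $\widehat M$ with eigenvalue above $3\lambda$. Since $\widehat M\preceq M'+2\lambda I$, there are at most $C/\lambda$ of them. Finally, $v^\top Mv\le4\lambda\|v\|^2+(C+2\lambda)\|\Pi_{\mathcal V}v\|^2$. ∎

### B.6 Proof of Lemma 6

For bounded $g$, differentiating the Gaussian density gives
$$\nabla Pg(s_{j-1})=h^{-1/2}J_{j-1,j}^\top\,\mathbb E_0[g(s_j)\xi_j\mid s_{j-1}].$$
Take $g=P^{l-j}f$ and differentiate pathwise from time $u$ to time $j-1$. This proves (12) for $I=\{j\}$, and averaging proves it in general.

The matrices $J_{u,j}$ are bounded and determined before $\xi_j$ is drawn. So each projection of $\Xi_I$ is a martingale with conditionally Gaussian increments and total variance at most $K/(qh)$. This gives the remaining claims. ∎

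## C Proposition 2 under Assumption 1

Put $\lambda=\delta^2/(16R^2)$. By Lemma 5, it suffices to bound the left side of (5) by $\delta/2+\sqrt{v^\top Mv}$, for a matrix $M$ that satisfies the hypotheses of that lemma. The parameters chosen in Appendix E obey $R,\,1/\delta,\,Hh\le K$.

Let $\xi=(\xi_0,\dots,\xi_t)$ and $f(\xi)=e_v(s_t)$, so that $\nabla f=\mathrm if\,A_t^\top v$. For a policy $\pi$, define
$$g_\pi(\xi)=\mathbb E_0\big[\Lambda_t\,\mathbf 1\{a_t=a\}\,e_w(s_t)\mid\xi\big].$$
Then $\|g_\pi\|_2\le K$, and the left side of (5) equals $|\mathrm{Cov}(g_\pi,f)|$.

If the learner can run $\pi$, it obtains an unbiased estimate $\widehat g_\pi(\xi)$ at any chosen $\xi$ by sampling the actions. For Gaussian $\xi$, this estimate has fourth moment at most $K$. The learner cannot run the expert, and the first two steps deal with this.

### C.1 Reading the Policy Gradient from a Trajectory

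Let $\vartheta\in(0,1/2)$ be a constant, fixed in C.2. Put
$$q=\lceil h^{-1/2}\rceil,\qquad n=\lceil\vartheta/(3qh)\rceil,\qquad N=3nq.$$
For small $h$ we have $\vartheta\le Nh\le2\vartheta$.

Fix a time $u\le t$ and an action $a'$. Split $(u,u+N]$ into consecutive windows $I_0,\dots,I_{3n-1}$ of $q$ steps each. Let $Y_j$ be the frequency of $a'$ among the expert's actions in $I_j$. Define
$$\widetilde\pi(a'|s)=\frac1n\sum_{j<n}\mathbb E_0[Y_{3j+2}\mid s_u=s],\qquad G_{u,a'}=\frac1n\sum_{j<n}\Xi_{I_{3j+1}}\,(Y_{3j+2}-Y_{3j}).$$
Thus $\widetilde\pi$ is a smoothed expert policy, and $G_{u,a'}$ can be computed from a trajectory. By Lemma 6, $\widetilde\pi$ is $C$-Lipschitz. The terms containing $Y_{3j}$ have conditional mean zero, so (12) gives
$$\mathbb E_0[G_{u,a'}\mid s_u]=\nabla\widetilde\pi(a'|s_u).\tag{13}$$

Write $G_{u,a'}=G'+G''$, where $G'$ replaces the $j$-th summand by its conditional mean given the history before $I_{3j}$. Every unit projection of such a conditional mean is at most $K/\sqrt{qh}$. Hence $\|G'\|\le C$.

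The remainder $G''$ is an average of martingale differences. Let $y$, with $\|y\|\le1$, depend only on the history up to time $u$ and on independent randomness. By orthogonality, Cauchy–Schwarz and $|Y_{3j+2}-Y_{3j}|\le1$,
$$\mathbb E_0(y\cdot G'')^2\le\frac K{nqh}\max_j\big(\mathbb E_0|Y_{3j+2}-Y_{3j}|\big)^{1/2}.$$
Under $\mathbb P_0$ the actions are independent given the states. So each $Y_j$ is within $q^{-1/2}$, in mean, of the window average of $\pi^E(a'|s_l)$. Steadiness now gives
$$\mathbb E_0(y\cdot G'')^2\le\frac K\vartheta\big(q^{-1/2}+(qh)^{1/\beta}\big)^{1/2}.\tag{14}$$
For fixed $\vartheta$, this tends to zero as $h\to0$, uniformly in $d$.

### C.2 The Expert as a Mixture of Open-Loop Policies

Take a smooth partition of unity $(\chi_z)$ on the simplex of action distributions. It is indexed by finitely many points $z$ of the simplex, with $\chi_z(x)=0$ when $\|x-z\|_1>\vartheta$.

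At each time $u\le t$ that is a multiple of $N$, draw $z_u$ with probabilities $\chi_z(\widetilde\pi(\cdot|s_u))$. The *surrogate* controller plays independent actions from $z_u$ at times $u,\dots,u+N-1$. We compare it with the expert, who draws the $z_u$ in the same way and ignores them.

For $l\le t$ in the block starting at $u$, steadiness gives $\mathbb E_0\|\pi^E(\cdot|s_l)-\widetilde\pi(\cdot|s_u)\|_1\le K\vartheta^{1/\beta}$. By (10),
$$\mathbb E^E\|\pi^E(\cdot|s_l)-z_u\|_1\le K\vartheta^{1/(2\beta)},\tag{15}$$
with $K$ independent of $\vartheta$.

Fix a state and write $\ell_a=\ell(s,a,\cdot)$. The KL divergence between the next-state laws for action distributions $x$ and $z$ is at most their $\chi^2$ divergence, which is
$$\int\frac{\big(\sum_a(x_a-z_a)(\ell_a-1)\big)^2}{\sum_az_a\ell_a}\,dP\le Kh\|x-z\|_1^2.$$
This uses Cauchy–Schwarz, $\|\ell_a-1\|_{L^4}\le K\sqrt h$, and $(\sum_az_a\ell_a)^{-2}\le\sum_az_a\ell_a^{-2}$.

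By the chain rule and (15), the two joint laws of $s_0,\dots,s_t$ and the $z_u$ have divergence at most $K\vartheta^{1/(2\beta)}$. Apply Pinsker's inequality, and use (15) once more for the action $a_t$. We can then fix $\vartheta$, independently of $h$ and $d$, so that the two laws of $(s_t,a_t)$ are within $\delta/8$ in $L^1$. From now on, $K$ may depend on $\vartheta$.

For a sequence $\mathbf z=(z_u)$, let $g_{\mathbf z}$ be $g_\pi$ for the corresponding open-loop policy. Put $X_{\mathbf z}(\xi)=\prod_u\chi_{z_u}(\widetilde\pi(\cdot|s_u))$. There are at most $K$ such sequences. The surrogate's value of $\varphi_{t,a}(w+v)$ is exactly $\sum_{\mathbf z}\mathbb E[g_{\mathbf z}X_{\mathbf z}f]$. Therefore
$$|\mathrm{Cov}(g_{\pi^E},f)|\le\frac\delta4+\sum_{\mathbf z}|\mathrm{Cov}(g_{\mathbf z}X_{\mathbf z},f)|.\tag{16}$$
For the learner's policy, the same bound holds with a single term, $g=g_\pi$ and $X=1$. The remaining steps cover both cases.

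### C.3 Bounding the Covariances

Fix a term $(g,X)$ of (16). For $\varrho\in(0,1)$, let $\bar g(\xi)=\mathbb E_\eta\,g(\varrho\xi+\sqrt{1-\varrho^2}\,\eta)$, with $\eta$ standard Gaussian. This smoothing is self-adjoint and multiplies the Hermite component of degree $j$ by $\varrho^j$. Since $(1-\varrho^j)^2\le j(1-\varrho)$,
$$|\mathrm{Cov}((g-\bar g)X,f)|\le\|g\|_2\sqrt{1-\varrho}\;\big\|\nabla\big(X(f-\mathbb Ef)\big)\big\|_2\le C\sqrt{1-\varrho}.$$
Choose $\varrho$, depending on $h$, so that these errors sum to at most $\delta/4$.

Now apply (9) to $\bar gX$ and $f$. We have $0\le X\le1$, and $\nabla X$ is a combination of the vectors $A_u^\top\nabla\widetilde\pi(a'|s_u)$ with coefficients bounded by $K$. Thus
$$|\mathrm{Cov}(\bar gX,f)|\le\big\|v^\top A_t(\xi')\nabla\bar g(\xi)\big\|_2+K\sum_{u,a'}\big\|v^\top A_t(\xi')A_u(\xi)^\top\nabla\widetilde\pi(a'|s_u)\big\|_2,\tag{17}$$
where $u$ ranges over the at most $K$ block starts. We replace each gradient by a conditionally unbiased estimate. By Jensen's inequality, this can only increase the right side.

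*First term.* Use $N'$ independent simulations and set
$$Z=A_t(\xi')\,\frac{\varrho}{N'\sqrt{1-\varrho^2}}\sum_{i\le N'}\widehat g\big(\varrho\xi+\sqrt{1-\varrho^2}\,\eta_i\big)\,\eta_i.$$
Its conditional mean is $Z'=A_t(\xi')\nabla\bar g(\xi)$. By Bessel's inequality, $\mathbb E\|Z'\|^2\le C$. The remainder $Z''=Z-Z'$ satisfies $\mathbb E|v\cdot Z''|^2\le C\|v\|^2/N'$. We treat the real and imaginary parts of $Z$ as two vectors.

*Terms indexed by $(u,a')$.* Such a term depends on $\xi$ only through $\xi_0,\dots,\xi_u$. Its law is therefore unchanged if the coordinates of $\xi'$ after time $u$ are drawn independently of the trajectory. Do so, and set
$$Z=A_t(\xi')A_u(\xi)^\top G_{u,a'}.$$
Given $\xi'$ and the history up to time $u$, this is unbiased under $\mathbb P_0$ by (13). The splitting $G'+G''$ gives $Z=Z'+Z''$, where $\|Z'\|\le C$ and $Z''$ is controlled by (14).

### C.4 Conclusion

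We now have at most $K_1$ random vectors $Z$, with $K_1$ independent of $h$ and $d$, such that
$$|\mathrm{Cov}(g_\pi,f)|\le\frac\delta2+K_1\sum_Z\|v\cdot Z\|_2\le\frac\delta2+\sqrt{v^\top Mv},\qquad M=K_1^3\sum_Z\mathbb E_0ZZ^\top.$$
Use $ZZ^\top\preceq2Z'Z'^\top+2Z''Z''^\top$. The $Z'$ terms contribute a matrix of trace at most $C$. By (14), the expert's $Z''$ terms contribute at most $\frac\lambda2I$ when $h\le h_0$, and this requirement defines $h_0$. For the given $h$, choose $N'$ so that the simulated $Z''$ terms also contribute at most $\frac\lambda2I$.

It remains to check that $M$ can be sampled as Lemma 5 requires.

- For a simulated vector, expand $ZZ^\top$. The vectors $A_t(\xi')\eta_i$ are subgaussian. The weights are products of two estimates $\widehat g$, so they have bounded second moments.
- For an expert vector, $\mathbb E_0ZZ^\top=\mathbb E^E[\Lambda_{u+N}^{-1}ZZ^\top]$. The weight has bounded second moment by Lemma 1. The vector $Z$ is subgaussian under $\mathbb P_0$ by Lemma 6, and hence under $\mathbb P^E$ by (10).

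Each sample needs $C$ matrix–vector products, so the total time is $Cd^3$. All constants are uniform in $w$ and in the learner's policy. ∎

## D Proposition 2 under Assumption 2

Let $p(s)=\mathbb E_0[\Lambda_t\mathbf 1\{a_t=a\}\mid s_t=s]$ and $g=pe_w$. Then $\|g\|_2\le C$ in $L^2(\nu)$, and the left side of (5) is $|\mathrm{Cov}_\nu(g,e_v)|$.

### D.1 Bounding the Covariance

We have $P=e^{-h\mathcal G}$, where $\mathcal G=-\Delta+\nabla U\cdot\nabla$ is self-adjoint on $L^2(\nu)$. On functions of mean zero, its spectrum lies in $[1/\beta,\infty)$.

For any $\eta>0$, there are real $c_1,\dots,c_n$, independent of $d$, such that
$$\psi(x)=x\sum_{j=1}^nc_je^{-jhx}\quad\text{satisfies}\quad|1-\psi(x)|\le\eta\sqrt x\quad\text{for }x\ge1/\beta.$$
To see this, take a continuous, compactly supported cutoff $\theta$ with values in $[0,1]$ that equals one on $[0,4/\eta^2]$. As a function of $e^{-hx}$, the quantity $\theta(x)e^{hx}/x$ is continuous on $[0,e^{-h/\beta}]$. Approximate it uniformly by a polynomial and multiply by the bounded factor $xe^{-hx}$. The result is uniformly close to $\theta$, and $|1-\theta(x)|\le\eta\sqrt x/2$.

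Put $Z=\sum_jc_j\nabla P^jg$. Integration by parts gives $\mathbb E_\nu[Z\cdot\nabla e_v]=\mathbb E_\nu[g\,\psi(\mathcal G)e_v]$. By the spectral theorem,
$$\big|\mathrm{Cov}_\nu(g,e_v)-\mathbb E_\nu[Z\cdot\nabla e_v]\big|\le\eta\|g\|_2\|\nabla e_v\|_2\le\eta CR.$$
Choose $\eta$ to make this at most $\delta/2$. Then
$$|\mathrm{Cov}_\nu(g,e_v)|\le\frac\delta2+\sqrt{v^\top Mv},\qquad M=\mathrm{Re}\,\mathbb E_\nu[Z\bar Z^\top].$$
Since $xe^{-2jhx}\le1/h$, we have $\|\nabla P^jg\|_2^2\le\|g\|_2^2/h$. Hence $\mathrm{tr}\,M\le C$.

### D.2 Estimating the Matrix by Reflection

The Bismut–Elworthy–Li formula (Elworthy and Li, 1994) states that, for bounded measurable $f$,
$$\nabla Pf(s)=\mathbb E\Big[f(X_h)\,\frac1{\sqrt2\,h}\int_0^hJ_u^\top d\mathsf B_u\ \Big|\ X_0=s\Big].$$
Here $J_u$ is the derivative of the flow, and $\|J_u\|\le e^{\beta u}$. So $\zeta(s,X_h)$ is the conditional mean of this weight given $X_h$, and it is $C$-subgaussian by Jensen's inequality. The identity $\nabla Pf(s)=\int f(s')\zeta(s,s')P(s,ds')$ extends to $f\in L^2(\nu)$ by continuity.

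Fix $j,j'\ge1$. Set $o=t+j$, $o'=o+j'$, $T=o'+t$, and
$$\Lambda^{\leftarrow}=\prod_{u=o'}^{T-1}\ell(s_{u+1},a_{u+1},s_u),\qquad\omega=\frac{\Lambda_t\,\Lambda^{\leftarrow}}{\Lambda_T}.$$
We claim that
$$\mathbb E_\nu\big[\nabla P^jg\ \overline{\nabla P^{j'}g}^{\,\top}\big]=\mathbb E^\pi\big[\omega\,\mathbf 1\{a_t=a_{o'}=a\}\,e_w(s_t-s_{o'})\,\zeta(s_o,s_{o-1})\,\zeta(s_o,s_{o+1})^\top\big].\tag{18}$$

After changing measure, the right side is $\mathbb E_0[Y_-\bar Y_+^\top]$, where
$$Y_-=\Lambda_t\mathbf 1\{a_t=a\}e_w(s_t)\,\zeta(s_o,s_{o-1}),\qquad Y_+=\Lambda^\leftarrow\mathbf 1\{a_{o'}=a\}e_w(s_{o'})\,\zeta(s_o,s_{o+1}).$$
Under $\mathbb P_0$, the sequence $(s_u,a_u)$ is stationary and reversible, because the policy is stationary and actions have no effect. Also $Y_-$ and $Y_+$ are independent given $s_o$.

Conditioning on $s_t,\dots,s_o$ turns $Y_-$ into $g(s_t)\zeta(s_o,s_{o-1})$. By reversibility, $(s_o,s_{o-1},\dots,s_t)$ is a passive path started at $s_o$. Hence $\mathbb E_0[Y_-\mid s_o]=\nabla P^jg(s_o)$. The reflection $u\mapsto T-u$ gives $Y_+$ the same form, with $j'$ in place of $j$. This proves (18).

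For the weight, Cauchy–Schwarz gives
$$\mathbb E^\pi\omega^2=\mathbb E_0\big[(\Lambda^\leftarrow)^2\Lambda_t^2/\Lambda_T\big]\le\big(\mathbb E_0(\Lambda^\leftarrow)^4\big)^{1/2}\big(\mathbb E_0[\Lambda_t^4/\Lambda_T^2]\big)^{1/2}\le\beta^T.$$
The first factor is bounded using reversibility. The second is the mean of a forward product of powers $\ell^{\pm2}$.

Both scores in (18) are subgaussian under $\mathbb P_0$, and hence under $\mathbb P^\pi$ by (10). Sum the real parts of (18) with coefficients $c_jc_{j'}$, and apply Lemma 5 with $\lambda=\delta^2/(16R^2)$. This gives (5). ∎

## E Global Optimality

### E.1 Proof of Theorems 1 and 2

Take $R,H_1$ from Lemma 3. Put $\delta=\epsilon/(44R)$, and let $H\ge H_1$ be least with $\gamma^H\le\delta$. Under Assumption 1, the quantities $R$, $1/\delta$ and $Hh$ are bounded independently of $h$, as Appendix C requires. Choose $m$ so that
$$\frac{2R^2(1+\log m)}{(1-\gamma)^2m}\le\frac\epsilon4.$$

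The algorithm aborts if a subspace exceeds its dimension bound. It therefore makes at most $C$ calls to Subspace and forms at most $C$ sample means. We choose the sample sizes so that all of these succeed together with probability $0.95$. This gives the stated costs, and we work on that event.

*The search finds a nearly optimal neuron.* Fix $\|w^*\|\le R$. Suppose a listed $w$ has $\|w^*-w\|\le R$ and $|D(w)|<|D(w^*)|-3\delta$. By (6), the vector $v=w^*-w$ satisfies $\|\Pi_{\mathcal V(w)}v\|>\delta/C_1$. So some basis vector $e$ has $|e\cdot v|>\alpha$, and for one choice of sign,
$$\|w^*-(w\pm\alpha e)\|^2<\|v\|^2-\alpha^2.$$
The new point has norm at most $2R$, so it is listed. Starting from $w=0$, this can happen fewer than $R^2/\alpha^2$ times. Hence some listed $w$ has $|D(w)|\ge|D(w^*)|-3\delta$.

Estimating $D$ costs another $2\delta$. Replacing $\pi$ by $\pi_{r_j}$ costs $2\delta$, and truncating at $H$ costs at most $4\delta$. Thus, for any $r'$ as in Lemma 3,
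$$\langle\mu^E-\mu^{\pi_{r_j}},\phi_j\rangle\ge\langle\mu^E-\mu^{\pi_{r_j}},r'\rangle-11R\delta.$$

*The reward converges.* Let $\Delta_j=\mathcal L(r')-\mathcal L(r_j)$. By the upper bound in (11),
$$\langle\mu^E-\mu^{\pi_{r_j}},\phi_j-r_j\rangle\ge\Delta_j-11R\delta.$$
The lower bound in (11), with $\|\phi_j-r_j\|_\infty\le2R$, then gives
$$(j+1)\Delta_{j+1}\le j\Delta_j+11R\delta+\frac{2R^2}{(1-\gamma)^2(j+1)}.$$
Summing over $j$ yields $\Delta_m\le\epsilon/2$.

*Conversion to ReLU units.* For each neuron, draw a passive state $s^\circ$ at the corresponding time. Interpolate $x\mapsto\cos(x+\tau)$ linearly, with mesh $1/L$, on the interval of radius $2L$ around $w\cdot s^\circ$. Extend it by constants. The result is a sum of $O(L^2)$ ReLU units and is bounded by one.

Since $\|w\|\le2R$, Lemma 1 shows that for a large constant $L$, with probability $0.95$, every $w\cdot s^\circ$ is within $L$ of its mean. As in B.3, a large enough $L$ then gives $\sup_\pi\langle\mu^\pi,|\widehat r-r_m|\rangle\le\epsilon/8$. By Lemma 2, the conversion costs at most $\epsilon/4$. Together with Lemma 3, this proves (7). ∎

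### E.2 Proof of Proposition 1

In the proof of the first claim, constants depend only on $\beta,B,|\mathcal A|$. We may assume that $j\ge1$ and that $\tau=jh$ is small, since otherwise the claim is trivial.

Let $V=V_r$ and $\Gamma_a=\mathcal P_a-P$. Then $\pi_r$ is the softmax of $r(\cdot,a)+\gamma\Gamma_aV$, so it suffices to show that $\Gamma_aV$ is steady.

For $0\le l\le4/h$, we have $\|\Gamma_aP^lf\|_\infty\le K\sqrt{h/(l+1)}\,\|f\|_\infty$. For $l=0$ this is the total variation bound for shifted Gaussians, and for $l\ge1$ it follows from Lemma 6. Put
$$c=V-\gamma PV=\log\sum_a\exp\big(r(\cdot,a)+\gamma\Gamma_aV\big).$$
From $V=\sum_{l<i}\gamma^lP^lc+\gamma^iP^iV$, we get
$$\|\Gamma_aV-\gamma^i\Gamma_aP^iV\|_\infty\le K\sqrt{ih}\,\|c\|_\infty\qquad(i\le4/h).\tag{19}$$
Since $\|V\|_\infty\le K/h$, it follows that $\|c\|_\infty\le K+K/\sqrt{ih}+K\sqrt{ih}\,\|c\|_\infty$. Taking $ih$ to be a small constant gives $\|c\|_\infty\le K$.

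Now let $i=\lceil\tau^{1/(3\beta)}/h\rceil$ and $\eta=ih$, so that $j\le i$ and $\tau\le\tau^{1/\beta}\le\eta^3$. Put $f=hP^iV$. By Lemma 6, $\|\nabla f\|\le K/\sqrt\eta$. For $l\in\{i,i+j\}$, two facts hold.

- Pathwise differentiation and $\|J_{0,l}-I\|\le K\eta$ give $\|\nabla P^lf-P^l\nabla f\|\le K\sqrt\eta$.
- Lemma 6, applied to each unit projection, shows that $P^l\nabla f$ and $P^{l+1}\nabla f$ are $(K/\eta)$-Lipschitz.

The operator $\Gamma_a$ compares two Gaussians whose means differ by $hb$. Integrate the gradient of $P^lf$ along this shift, and use (19) with $i+l$ in place of $i$. Since $h/\eta\le\sqrt\eta$ and $1-\gamma^{i+l}\le3\eta$, we obtain
$$\big\|\Gamma_aV-b(\cdot,a)\cdot P^{l+1}\nabla f\big\|_\infty\le K\sqrt\eta.$$

Apply this with $l=i$ at $s_{t+j}$ and with $l=i+j$ at $s_t$. Write $\Psi=P^{i+1}\nabla f$. Up to an error $K\sqrt\eta$, the increment of $\Gamma_aV$ equals
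$$\big(b(s_{t+j},a)-b(s_t,a)\big)\cdot\Psi(s_{t+j})+b(s_t,a)\cdot\big(\Psi(s_{t+j})-P^j\Psi(s_t)\big).$$
The first term has mean modulus at most $Ke^{\beta th}\tau^{1/\beta}/\sqrt\eta$. Given $s_t$, the state $s_{t+j}$ is a $K\sqrt\tau$-Lipschitz function of the innovations. The Gaussian Poincaré inequality therefore bounds the mean modulus of the second term by $K\sqrt\tau/\eta$. The total is at most $Ke^{\beta th}\tau^{1/(6\beta)}$, which proves the first claim.

For the second claim, let $w$ be a unit vector. Then
$$\mathbb E_0|w\cdot(s_{t+j}-s_t)|\le\sqrt{jh}+h\sum_{l=t}^{t+j-1}\mathbb E_0|w\cdot F(s_l)|.$$
By the Gaussian Poincaré inequality, each summand is at most $\|\mathbb E_0F(s_l)\|+\beta\sup\|A_l\|$. Apply this to the $k$ rows of $W$ and use the Lipschitz bound on $g$. ∎

### E.3 Proof of Corollary 1

By (1), $\log\pi^E\in[-L,0]$. The map $\lambda\mapsto\widetilde r$ is linear. It sends $\log\pi^E$ to $r^*$, because $\log\pi^E(a_0|\cdot)=\gamma\mathcal P_{a_0}V_{r^*}-V_{r^*}$.

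The error $x=\lambda-\log\pi^E$ satisfies $|x|\le\min(L,\,e^L|\pi_{\widehat r}-\pi^E|)$. The state marginal of $\mu^E$ dominates $(1-\gamma)\nu$. So (7) and Pinsker's inequality give $\|x(\cdot,a)\|_{L^2(\nu)}\le C'\sqrt\epsilon$.

For any fixed sequence of actions started from $\nu$, Cauchy–Schwarz gives $\mathbb E|x(s_t,a_0)|\le\min(L,\,C'\beta^{t/2}\sqrt\epsilon)$. Hence
$$\mathbb E_\nu|\widetilde r(s,a)-r^*(s,a)|\le C'\sum_{t\ge0}\gamma^t\min(1,\beta^{t/2}\sqrt\epsilon).$$
Splitting the sum where $\beta^t=\epsilon^{-1/2}$ gives the claim. ∎

## F Lower Bounds

In environment (8), actions do not affect the state, and every $s_t$ is standard Gaussian. All inner products below are in $L^2(N(0,I))$.

Let $g^E=2\pi^E(1|\cdot)-1$. For a reward $\widehat r$, put $f_t=\widehat r_t(\cdot,1)-\widehat r_t(\cdot,0)$ and $\widehat g=(1-\gamma)\sum_t\gamma^t\tanh(f_t/2)$. Then
$$\mathcal L(\widehat r)+\log2=(1-\gamma)\sum_t\gamma^t\,\mathbb E\big[g^Ef_t/2-\log\cosh(f_t/2)\big]\le\langle g^E,\widehat g\rangle,\tag{20}$$
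where the inequality comes from $\log(1+x)\le x$. If $\pi^E=\pi_{r^*}$, then Pinsker's and Jensen's inequalities give
$$\mathcal L(r^*)-\mathcal L(\widehat r)\ge\tfrac12\|g^E-\widehat g\|_2^2.\tag{21}$$

### F.1 Proof of Theorem 3

Let $\sigma(x)=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$ and $w_j=(\cos\frac{2\pi j}n,\sin\frac{2\pi j}n)$. On $\mathbb R^2$, define
$$f(z)=\frac1n\sum_{j=1}^n(-1)^j\sigma(w_j\cdot z),\qquad g=\tanh(f/2).$$
For $W\in\mathbb R^{2\times d}$ with orthonormal rows, take $r^*(s,1)=f(Ws)$ and $r^*(s,0)=0$. Then $g^E=g_W:=g(W\cdot)$.

*The signal is not small.* For $j\ne1$, the number $w_j\cdot w_1$ is at distance $\Omega(n^{-2})$ from both $0$ and $1$. So on a disc of radius $\Theta(n^{-2})$ around $w_1$, the function $f$ is affine minus $\frac1n(w_1\cdot z-1)_+$. By scaling, $\|f\|_2^2=\Omega(n^{-10})$. Since $|g|\ge|f|/3$, we can choose $c$ so that $\epsilon_n<\|g\|_2^2/4$.

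*The signal is hidden.* Rotation by $2\pi/n$ changes the sign of $g$. Its angular frequencies are therefore congruent to $n/2$ modulo $n$, so $g$ is orthogonal to all polynomials of degree below $n/2$. The Hermite expansion gives $|\langle g_W,g_{W'}\rangle|\le\|WW'^\top\|^{n/2}$.

For independent uniform $W,W'$, we have $\mathbb E\|WW'^\top\|^n\le C_nd^{-n/2}$. Bound the operator $\mathbb E[g_W\otimes g_W]$ by its Hilbert–Schmidt norm. For every $\|\psi\|_2\le1$, this gives
$$\mathbb E_W\langle g_W,\psi\rangle^2\le\big(\mathbb E\langle g_W,g_{W'}\rangle^2\big)^{1/2}\le C_nd^{-n/4}.\tag{22}$$

*(a)* Fix the learner's randomness and answer every query as if the expert acted uniformly. The queries and the output $\widehat g$ are then independent of $W$. Each true answer differs from the given one by $\langle g_W,\bar\psi\rangle$, for a fixed function $\bar\psi$ with $|\bar\psi|\le1$.

By (22) and Markov's inequality, except with probability $C_nN\tau^{-2}d^{-n/4}$, all the answers are valid and $\langle g_W,\widehat g\rangle\le\|g\|_2^2/4$. In that case, (21) shows that the gap is at least $\|g\|_2^2/4>\epsilon_n$.

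*(b)* Let $\Pi$ be the projection onto the fixed space. By (21) with $\widehat r=0$, we have $\mathcal L(r^*)+\log2\ge\|g\|_2^2/2$. By the equality in (20), $\mathcal L(\widehat r)+\log2\le\frac M2\|\Pi g_W\|_2$. So success requires $\|\Pi g_W\|_2\ge\|g\|_2^2/(2M)$.

Summing (22) over an orthonormal basis gives $\mathbb E\|\Pi g_W\|_2^2\le C_nNd^{-n/4}$. Markov's inequality finishes the proof.

*Number of decisions.* Take $e^{\Omega(d)}$ unit vectors $u$ whose pairwise inner products are at most $1/2$ in absolute value. Use the rewards $r^*(s,1)=\sigma(u\cdot s)$ and $r^*(s,0)=0$. The corresponding experts are steady.

The functions $g^E$ have a common mean and a common variance $v_0>0$. By the Hermite expansion, their pairwise squared distances are at least $v_0$. By (21), a gap below $v_0/8$ identifies $u$. The states are independent of $u$, and each decision carries at most one bit. Fano's inequality gives the bound $\Omega(d)$. ∎

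### F.2 Proof of Theorem 4

Given a parity sample $(x,y)$, set $s_i=x_i|z_i|$ with independent standard Gaussians $z_i$. Put $a=(1+y)/2$, and draw $s'$ from (8). This is an independent transition of the expert with $g^E(s)=\frac12\prod_{i\in I}\mathrm{sign}(s_i)$, or with $g^E=0$ in the null case. A coordinate differs in sign after $j$ steps with probability $O(\sqrt{jh})$, so this expert is $\beta_n$-steady for every $h$.

In the parity case, let $w=n^{-1/2}\mathbf 1_I$. Then
$$\kappa_n:=\mathbb E\big[g^E(s)\cos(w\cdot s-n\pi/2)\big]=\tfrac12\big(\mathbb E\sin(|z_1|/\sqrt n)\big)^n>0.$$
The reward with $r(s,1)=\kappa_n\cos(w\cdot s-n\pi/2)$ and $r(s,0)=0$ lies in $\mathcal R_{1,1}$. By (20) and $\log\cosh x\le x^2/2$, it satisfies $\mathcal L(r)+\log2\ge\kappa_n^2/4$.

For (a), run the assumed algorithm with $\epsilon=\kappa_n^2/8$ and a fixed $h\le h_0$. In the parity case, (7) and (20) give $\mathbb E[y\,\widehat g(s)]\ge\kappa_n^2/8$. In the null case this correlation is zero. A number of fresh samples depending only on $n$ distinguishes the two cases. Each transition costs $O(d)$ operations to generate, so the total time is $C_nd^{c+1}$.

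For (b), take $h=1$. The states in (8) are then independent, so whole trajectories can be assembled from independent parity samples. The same test applies. ∎
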